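# Testing the significance of an ultra-high-dimensional naïve Bayes classifier with few labels

Claude

*Autonomous unpublished manuscript*

We ask how many labels are needed to show that a naïve Bayes classifier with $p$ binary predictors is significant, when only $m$ of $n$ observations are labeled. We determine the minimax detection boundary up to constant factors, for arbitrary predictor frequencies. It is governed by the effective sample size $m+\sqrt n$. For a fixed advantage over guessing, the number of labels needed is of order $p^{3/2}/n$ as $n$ grows from $p^{3/4}$ to $p$, and it then drops from $\sqrt p$ to $\log p$. The boundary is attained by a test that keeps its level in finite samples under any dependence among the predictors. For frequencies bounded away from zero and one, we also find the exact limit of the best power against diffuse alternatives.

**AMS 2000 subject classifications:** Primary 62H30; secondary 62H15, 62C20.

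**Keywords and phrases:** Label Complexity, Minimax Testing, Naïve Bayes, Permutation Test, Semi-Supervised Learning.

## 1. INTRODUCTION

In text classification, a document is often coded by the presence or absence of thousands of keywords. The naïve Bayes (NB) model treats these indicators as independent within each class. Before fitting it, one wants evidence that the keywords are related to the class at all. An, Wang and Guo [1] gave an asymptotically normal test for this purpose, assuming keyword frequencies bounded away from zero and one. For unrestricted frequencies, Canonne et al. [5] showed that order $\max(\sqrt p/\epsilon^2,\,p^{3/4}/\epsilon)$ observations are necessary and sufficient to detect a total variation distance $\epsilon$ between the classes.

However, both papers assume that every observation is labeled, and labels are usually the expensive part of a corpus. The NB structure suggests that many can be spared, because two relevant keywords are correlated even when the class is hidden. How many labels does the test really need? And can labels be saved without making the level depend on an independence assumption that real text violates?

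Several studies are related. Lu and Qiao [11] proposed a significance test for partially labeled data under a Gaussian null, and Lee et al. [9] proposed a semi-supervised kernel two-sample test. For Gaussian data without labels, detection rates [16] and limiting likelihood ratios [3, 13] are known. Ţifrea et al. [14] showed that, for symmetric Gaussian mixtures, semi-supervised classification cannot improve on both the supervised and the unsupervised rates. Azar and Nadler [2] found computational gains under sparsity. To our knowledge, neither of our questions has been studied.

We answer both. Our rate contains that of [5] as the case $m=n$, and shows that the two kinds of data together can be polynomially more effective than either alone. Our power formula gives the exact value of the unlabeled sample and the exact cost of not assuming independence under the null.

Section 2 gives the tests and the two theorems, Section 3 illustrates them, and Section 4 discusses limitations. The proofs are in three appendices.

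## 2. METHODOLOGY

### 2.1 Model and notation

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)\in\{0,1\}\times\{0,1\}^p$. We observe every $X_i$, but only $Y_1,\dots,Y_m$. Fix $\kappa\in(0,1/2)$ and a level $\gamma\in(0,1/4]$. In an *NB model*, $\pi=P(Y=1)$ lies in $[\kappa,1-\kappa]$ and the coordinates of $X$ are independent given $Y$. Write
$$\alpha_{kj}=P(X_{ij}=1\mid Y_i=k),\quad \alpha_j=P(X_{ij}=1),\quad \delta_j=\alpha_{1j}-\alpha_{0j},$$
and put $v_j=\alpha_j(1-\alpha_j)$ and $\tau=\pi(1-\pi)$. All these parameters are unknown. Throughout, $0/0=0$.

We measure the signal in two ways. The first is $R=\sum_j\rho_j^2$, where $\rho_j^2=\tau\delta_j^2/v_j$ is the squared correlation of predictor $j$ with $Y$. This is the population version of the Pearson statistic $T_n/n$ in [1]. The second is the total variation distance $V$ between the two class distributions. The best balanced accuracy of any classifier is $(1+V)/2$.

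We also distinguish two null hypotheses:
$$H_0^{\rm NB}:\ \text{an NB model holds with }\delta=0,\qquad H_0:\ X\text{ is independent of }Y.$$
Under $H_0$ the law of $X$ is arbitrary. For example, it may have clusters unrelated to $Y$.

### 2.2 New test statistics

Put $N=\lfloor n/6\rfloor$ and $\ell=\min(N,\lfloor m/2\rfloor)$. For $i\le3N$, let $Z_i=X_{2i}-X_{2i-1}$ and $S_i=Y_{2i}-Y_{2i-1}$, so that $S_1,\dots,S_\ell$ are observed. Define
$$w_j=\frac{N+1}{1+\sum_{2N<i\le3N}Z_{ij}^2},\qquad G_{ii'}=\sum_jw_jZ_{ij}Z_{i'j},\qquad T_1=\frac{\sum_{i\ne i'\le\ell}S_iS_{i'}G_{ii'}}{(2\sum_{i\ne i'\le\ell}G_{ii'}^2)^{1/2}}.$$
This is a bias-free quadratic statistic in the spirit of [1, 7], normalized by counts as in [5, 6]. Here the counts need no labels.

For scores $f_1,\dots,f_\ell$, let
$$T(f)=\Big|\sum_{i\le\ell}S_if_i\Big|\Big/\Big(\sum_{i\le\ell}f_i^2\Big)^{1/2}.$$
A function $f$ gives the scores $f_i=f(Z_i)$. Let $T_2=\max_jT(Z_{\cdot j})$.

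Three more scores are learned without labels. First, choose $\hat s$ uniformly among the maximizers over $s\in\{-1,1\}^N$ of
$$\sum_j\Big(\sum_{i\le N}s_iZ_{ij}\Big)^2\Big/D_j,\qquad D_j=1+\sum_{i\le N}Z_{ij}^2.\tag{1}$$
Second, as in co-training [4], we look for two disjoint groups of predictors that agree. Let $\zeta=\sqrt{p/n}$ and let $\psi$ denote truncation to $[-1,1]$. For $u\in\mathbb Z^p$ with $\|u\|^2\le4p$, put
$$f_u(z)=\psi\Big(\sum_ju_j\sqrt{\zeta w_j/(4p)}\,z_j\Big).$$
Among pairs $(f,g)=(f_u,f_{u'})$ where $u$ and $u'$ have disjoint supports, let $(\hat f,\hat g)$ maximize
$$\hat E(fg)\big/\{\zeta+\hat Ef^2+\hat Eg^2\},\tag{2}$$
where $\hat E$ averages over $Z_{N+1},\dots,Z_{2N}$. Set $T_3=\max\{T(\hat s),T(\hat f),T(\hat g)\}$. We reject when
$$T_1>2/\sqrt\gamma,\quad\text{or}\quad T_2>\sqrt{2\log(8p/\gamma)},\quad\text{or}\quad T_3>\sqrt{2\log(12/\gamma)}.\tag{3}$$

### 2.3 Detection boundary

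With $M=m+\sqrt n$, define
$$r_*=\frac{\sqrt p}{M}+\frac{p^{3/4}}{\sqrt{nM}}+\min\Big\{1,\frac{\log(2p)}m\Big\},\qquad \epsilon_*^2=\frac{\sqrt p}{M}+\frac{p^{3/2}}{nM}+\frac{\log(2p)}m .$$

**Theorem 2.1.** *There are positive constants $c,C,m_0$, depending only on $\kappa$ and $\gamma$, such that the following hold for all $p\ge1$ and $2\le m\le n$.*

*(1) If $m\ge m_0$, the test (3) has level $\gamma$ under $H_0$. Its power is at least $1-\gamma$ at every NB model with $R\ge Cr_*$ or $V\ge C\epsilon_*$.*

*(2) Every test with level $\gamma$ under $H_0^{\rm NB}$ has power at most $1/2$ at some NB model with $R\ge cr_*$, and at some NB model with $V\ge c\min(1,\epsilon_*)$.*

Appendices A and B prove the two parts. Part (1) uses the larger null and part (2) the smaller one, so validity under arbitrary dependence costs at most a constant factor.

Each term of the boundary has a meaning. In the first, $n$ unlabeled observations are worth $\sqrt n$ labels. The second arises when rare relevant predictors are masked by irrelevant ones that occur about once in the corpus. The third comes from a single relevant predictor, which leaves no trace in unlabeled data.

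**Remark 1.** Let $\epsilon<c$. By Theorem 2.1, the number of labels necessary and sufficient to detect $V\ge\epsilon$ is of order
$$\frac{\sqrt p}{\epsilon^2}\max\Big(1,\frac pn\Big)\ \text{ if } n\le \frac{c'p}{\epsilon^4},\qquad\quad \frac{\log(2p)}{\epsilon^2}\ \text{ if } n\ge \frac{C'p}{\epsilon^4},\tag{4}$$
for constants $c'$ and $C'$, provided this number does not exceed $n$. That proviso is the sample size condition of [5].

### 2.4 Exact asymptotic power

For exact constants we impose the frequency condition of [1],
$$\kappa\le\alpha_j\le1-\kappa\quad\text{for all }j.\tag{5}$$
Let $n,p\to\infty$ at any relative speed, with $0\le m\le n$. Take $r_n>0$ such that
$$\frac{nr_n^2}{p}\to\lambda\in[0,\infty),\qquad\frac{mr_n}{\sqrt{2p}}\to\mu\in[0,\infty).$$
Take also $\eta_n\to0$ with $\eta_n\ge1/p$. Let $\Theta_n$ consist of the NB models satisfying (5), $R\ge r_n$ and $\max_j\rho_j^2\le\eta_nR$. In the regime $p/n^2\to\infty$ of [1], the last condition holds automatically with $\eta_n=1/r_n$ whenever $\lambda+\mu>0$.

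Let $\beta_n$ be the largest minimum power over $\Theta_n$ among tests with level $\gamma$ under $H_0$. Define $\beta_n^{\rm NB}$ likewise, requiring the level only under $H_0^{\rm NB}$ and (5). Write $z=\Phi^{-1}(1-\gamma)$.

**Theorem 2.2.** *If $\lambda<1$, then*
$$\beta_n\to\Phi(\sigma_1-z),\qquad\beta_n^{\rm NB}\to\Phi\Big(\sqrt{\sigma_1^2+\sigma_0^2}-z\Big),$$
*where*
$$\sigma_1^2=\frac{\mu^2}{1-\lambda},\qquad\sigma_0^2=-\frac{\log(1-\lambda)+\lambda}2 .$$
*If $\lambda\ge1$, then $\beta_n^{\rm NB}\to1$, and $\beta_n\to1$ provided $\mu>0$.*

Appendix C constructs the tests and proves their optimality.

**Remark 2.** With the labeled observations alone, the best power is $\Phi(\mu-z)$. Under $H_0$, the unlabeled sample therefore multiplies the number of labels by exactly $(1-\lambda)^{-1/2}$. Assuming independence under the null adds $\sigma_0^2$, a term of the kind familiar from spiked Gaussian models [3, 13].

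## 3. NUMERICAL STUDY

The following values are computed from the theorems; no simulation is involved.

**Example 1.** Fix $\epsilon$ and let $n=p^{0.9}$. By (4), order $p^{0.6}$ labels suffice. A test that discards the unlabeled observations needs order $p^{0.75}$ labels. A test that discards the labels fails at this sample size.

**Example 2.** Table 1 shows that two individually weak sources of evidence can be strong together. It also shows that validity under $H_0$ costs little power.

*Table 1. Limiting best power for $\gamma=0.05$ and $\mu=1$*

| Data used | Null | $\lambda=0$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|
| Labeled part only | either | 0.26 | 0.26 | 0.26 | 0.26 | 0.26 |
| Predictors only | $H_0^{\rm NB}$ | 0.05 | 0.07 | 0.09 | 0.14 | 0.21 |
| All | $H_0$ | 0.26 | 0.31 | 0.41 | 0.64 | 0.94 |
| All | $H_0^{\rm NB}$ | 0.26 | 0.31 | 0.42 | 0.67 | 0.95 |

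## 4. DISCUSSION

We have determined how many labels the NB significance problem requires, and the best power they can deliver under (5). Theorem 2.1 is a statistical result: (1) and (2) are maximized by exhaustive search, and we do not claim an efficient algorithm. The statistics behind Theorem 2.2 are normalized polynomials of fixed degree, but their coefficients use the target signal size $r_n$. The power guarantees assume an NB alternative with class probabilities bounded away from zero. Very rare classes and dependent alternatives are not covered.

## APPENDIX A. PROOF OF THEOREM 2.1 (1)

Under $H_0$, the $S_i$ are independent, symmetric, bounded by one, and independent of all scores. Hence $ET_1^2\le1$, and Hoeffding's inequality gives $P\{T(f)>t\}\le2e^{-t^2/2}$. The three events in (3) thus have probabilities at most $\gamma/4$, $\gamma/4$ and $\gamma/2$.

Now fix an NB model. Constants $c,C$ may change from line to line. We write $a\lesssim b$ if $a\le Cb$ outside an event of probability $\gamma/100$; fewer than 100 such events are excluded in total. Given the labels, the $Z_{ij}$ are independent, with means $S_i\delta_j$ and second moments at most $2v_j/\kappa^2$. Also $ES_i^2=2\tau$, $EZ_{ij}^2=2v_j$, $N\asymp n$ and $\ell\asymp m$.

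**First step: reduction.** Put $\Delta_j=\delta_j^2/(v_j+1/n)$ and $\Delta=\sum_j\Delta_j$.

If $v_j\ge1/n$, then both $\rho_j^2$ and the squared Hellinger distance between the two laws of predictor $j$ are at most $\delta_j^2/v_j\le2\Delta_j$. The remaining predictors satisfy $\sum|\delta_j|\le\zeta\sqrt{2\Delta}$ by Cauchy–Schwarz. They also satisfy $\rho_j^2\le|\delta_j|$, because $\tau|\delta_j|=|\mathrm{cov}(X_{ij},Y_i)|\le v_j$. Total variation and squared Hellinger distance are subadditive over products, so
$$R\le2\Delta+\zeta\sqrt{2\Delta},\qquad V\le(1+\zeta)\sqrt{2\Delta}.$$

Let $\Delta_*=\sqrt p/M+\min\{1,\log(2p)/m\}$. If $m\ge\sqrt n$, then $\Delta_*\le C\sqrt p/M$. Otherwise $\zeta\le2\sqrt p/M$. In both cases,
$$\Delta_*+\zeta\sqrt{\Delta_*}\le Cr_*,\qquad(1+\zeta^2)\Delta_*\le C\epsilon_*^2.$$
It therefore suffices to prove the power bound when $\Delta\ge K_2\Delta_*$. We choose a large constant $K_1$ first, and then take $K_2>K_1$ and $m_0$ large.

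**Second step: the weights.** A binomial $(N,q)$ variable $B$ satisfies $E\{(B+1)(B+2)\}^{-1}\le\{(N+1)q\}^{-2}$. Together with $w_j\le N+1$, this gives $Ew_j^2\le C(v_j+1/n)^{-2}$. Directly, $Ew_j^{-1}\le C(v_j+1/n)$.

Write $\Delta_w(J)=\sum_{j\in J}w_j\delta_j^2$, and $\Delta_w$ for the full sum. For any fixed $J$,
$$\sum_jw_j^2v_j^2\lesssim p,\qquad\Delta_w+\sum_jw_j^2v_j\delta_j^2\lesssim\Delta,\qquad\Delta_w(J)\gtrsim\sum_{j\in J}\Delta_j.\tag{6}$$
These follow from Markov's inequality. For the last, we also use
$$\Big(\sum_J\Delta_j\Big)^2\le\Delta_w(J)\sum_J\frac{\Delta_j}{w_j(v_j+1/n)}.$$
From now on we condition on the weights.

**Third step: the case $m\ge\sqrt n$.** Here $\Delta\ge K_2\sqrt p/(2m)$. Let $W_i=S_i(\sqrt{w_j}Z_{ij})_{j\le p}$, $\Gamma=EW_1W_1^\top$ and $H=\Delta+\sqrt p$. Then $\|EW_1\|^2=4\tau^2\Delta_w\asymp\Delta$. Conditioning on the labels gives
$$\|\Gamma\|_F^2=E(W_1^\top W_2)^2\le EG_{12}^2\le\Delta_w^2+C\sum_jw_j^2v_j^2\lesssim H^2.$$
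The numerator of $T_1$, divided by $\ell(\ell-1)$, is a U-statistic with mean $\|EW_1\|^2$. Its variance is at most
$$4\|EW_1\|^2\|\Gamma\|_F/\ell+4\|\Gamma\|_F^2/\ell^2.$$
Since $H/(\ell\Delta)\le C(1/m_0+1/K_2)$ is small, the numerator is $\gtrsim\ell^2\Delta$. The denominator is $\lesssim\ell H$. Thus $T_1\gtrsim\ell\Delta/H$, and the test rejects.

In the remaining steps $m<\sqrt n$, so $\Delta\ge K_2\zeta/2$.

**Fourth step: the case $\Delta\ge K_1$.** Condition on all labels. Put $S=(S_i)_{i\le N}$, $N_1=\|S\|^2$ and $\theta_j=\delta_j/\sqrt{ED_j}$, so that $\|\theta\|^2\ge c\Delta/N$. Let $Q(s)$ be (1) minus $\sum_j(D_j-1)/D_j$. Then $\hat s$ maximizes $Q$. For $i\ne i'$,
$$E\frac{Z_{ij}Z_{i'j}}{D_j}=S_iS_{i'}\delta_j^2\,E\Big(3+\sum_{l\le N,\ l\ne i,i'}Z_{lj}^2\Big)^{-1}.$$
The law of $Z_{lj}^2$ is the same for $S_l=1$ and $S_l=-1$. Hence the last expectation is the same for all pairs with $S_iS_{i'}\neq0$. By Jensen's inequality it is at least $1/(3ED_j)$. Therefore
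$$EQ(s)=g_0\{(s^\top S)^2-N_1\},\qquad g_0\ge\|\theta\|^2/3,\tag{7}$$
with $g_0$ not depending on $s$.

If $B$ is a sum of independent indicators, the Chernoff bounds give $P(|\sqrt B-\sqrt{EB}|>t)\le2e^{-t^2/2}$. Fix $s$. Let $a^2$ and $b^2$ count the indices with $s_iZ_{ij}=1$ and $s_iZ_{ij}=-1$, and let $d^2=D_j$. The function $(a^2-b^2)/d$ has partial derivatives bounded by 2 on the convex set $\{0\le a,b\le d,\ d\ge1\}$. Comparing it with its value at the square roots of the three means gives
$$D_j^{-1/2}\sum_is_iZ_{ij}=(s^\top S)\theta_j+F_j,$$
where the $F_j$ are independent with bounded sub-Gaussian norms. Consequently,
$$Q(s)-EQ(s)=2(s^\top S)\sum_j\theta_j(F_j-EF_j)+\sum_j(\xi_j-E\xi_j),$$
where the $\xi_j=F_j^2-(D_j-1)/D_j$ are independent with bounded sub-exponential norms. With probability at least $1-4e^{-t}$, the two sums are bounded in absolute value by $C\|\theta\|\sqrt t$ and $C(\sqrt{pt}+t)$ [15, Theorems 2.6.3 and 2.8.1]. A union bound over $s$ yields
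$$\max_s|Q(s)-EQ(s)|\lesssim N^{3/2}\|\theta\|+\sqrt{pN}+N.$$
Compare $\hat s$ with any $s$ satisfying $s^\top S=N_1$. By (7),
$$(N_1-|\hat s^\top S|)^2\le N_1^2-(\hat s^\top S)^2\lesssim N^2\{\Delta^{-1/2}+(\zeta+1)/\Delta\}.$$

Call $i$ an error if $\hat s_iS_i=-\mathrm{sign}(\hat s^\top S)$, with $\mathrm{sign}(0)=1$. There are $(N_1-|\hat s^\top S|)/2\le\eta N$ errors, where $\eta\to0$ as $K_1\to\infty$.

Now remove the conditioning on the labels. The error indicators are exchangeable, so by Markov's inequality the first $\ell$ indices contain $\lesssim\eta\ell$ errors. Since $\sum_{i\le\ell}S_i^2\gtrsim\ell$, we get $T(\hat s)\gtrsim\sqrt\ell$, and the test rejects.

**Fifth step: the case $\Delta<K_1$.** Constants may now depend on $K_1$. Since $K_2>K_1$, we have $\Delta\ge K_2\log(2p)/m$, and $\zeta\le2K_1/K_2$ is small.

For a fixed function $f$, the inequalities of Chebyshev and Markov show that
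$$\{ES_1f(Z_1)\}^2\ge aEf^2>0\quad\text{implies}\quad T(f)\gtrsim\sqrt{\ell a},\tag{8}$$
once $\ell a$ is large. If some $\Delta_j\ge\Delta/3$, apply (8) to $f(z)=z_j$ with $a=2\tau^2\Delta/3$. Then $T_2$ exceeds its threshold.

Otherwise, the predictors split into two sets that each carry at least $\Delta/3$. For each such set $J$, round $2\{pw_j/\Delta_w(J)\}^{1/2}\delta_j$ toward zero to obtain $u_j$ for $j\in J$, and put $u_j=0$ elsewhere. Then $\|u\|^2\le4p$. Write $f_u(z)=\psi(\beta^\top z)$. By Cauchy–Schwarz and (6),
$$\tfrac12\sqrt{\zeta\Delta_w(J)}\le\beta^\top\delta\le\sqrt{\zeta\Delta_w(J)},\qquad\sum_jv_j\beta_j^2\lesssim\zeta.$$
So the second moment of $\beta^\top Z_1$ given the labels is $\lesssim\zeta$. Put $d(f)=E\{f(Z_1)\mid S_1=1\}$. Since $|\psi(x)-x|\le x^2$ and $\Delta/\zeta\ge K_2/2$, both of these reference functions satisfy
$$d(f)\gtrsim\sqrt{\zeta\Delta},\qquad Ef^2\lesssim\zeta.\tag{9}$$

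Every candidate $f$ is odd, so its mean given the labels is $S_1d(f)$. The two members of a candidate pair are conditionally independent. Hence
$$ES_1f=2\tau d(f),\qquad Efg=2\tau d(f)d(g),\qquad Ef^2g^2\le\kappa^{-2}Ef^2\,Eg^2.$$
The number of admissible $u$ is at most $e^{4p}(\sum_{k\in\mathbb Z}e^{-k^2})^p\le e^{5p}$. Put $\omega=\zeta+Ef^2+Eg^2$, and let $\hat\omega$ be the denominator of (2). Bernstein's inequality and a union bound give, simultaneously for all pairs,
$$|\hat Efg-Efg|\lesssim\zeta(Ef^2g^2)^{1/2}+\zeta^2\lesssim\zeta\omega,\qquad|\hat\omega-\omega|\lesssim\zeta\sqrt\omega+\zeta^2\lesssim\sqrt\zeta\,\omega.$$

By (9), the reference pair has $Efg/\omega\gtrsim\Delta$. Since $\zeta$ and $\zeta/\Delta$ are small, the maximizer of (2) has the same property. Thus
$$d(\hat f)^2+d(\hat g)^2\gtrsim\Delta(\zeta+E\hat f^2+E\hat g^2).$$
Both functions are independent of the first $\ell$ pairs, and one of them satisfies (8) with $a\gtrsim\Delta$. Since $\ell\Delta\ge cK_2$, the test rejects. ∎

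## APPENDIX B. PROOF OF THEOREM 2.1 (2)

Take $\pi=1/2$ and code the labels as $y_i=2Y_i-1$. Suppose a mixture of alternatives is within $\chi^2$ divergence $1/100$ of a mixture of NB nulls. Then the average power is at most $1/4+1/20$. Any set of prior probability at least $0.9$ therefore contains a model with power at most $1/2$. It suffices to give one such prior for each term of the boundary. Below, $c_1$ is a small absolute constant and the $e_j$ are independent random signs.

Let $y'$ agree with $y$ in the first $m$ coordinates and be an independent copy elsewhere. For standard normal $\xi$ and $0\le t<1/n$,
$$Ee^{t(y^\top y')^2/2}=Ee^{\sqrt t\,\xi y^\top y'}\le Ee^{\sqrt t\,m\xi+nt\xi^2/2}=\frac1{\sqrt{1-nt}}\exp\Big\{\frac{tm^2}{2(1-nt)}\Big\}.\tag{10}$$
This is close to one when $tM^2$ is small.

**First step: many weak predictors.** Let $\alpha_{kj}=\{1+(2k-1)e_j\sqrt u\}/2$. Then $R=pu$, and $V\ge c\min(1,\sqrt{pu})$ by the classical bound for two binomial laws. Let $L$ be the likelihood ratio of the mixture with respect to the uniform law $P_0$. With $h=\operatorname{artanh}u$, we have $1\pm u=\sqrt{1-u^2}\,e^{\pm h}$. Hence
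$$E_0L^2=E\{(1-u^2)^{n/2}\cosh(hy^\top y')\}^p\le e^{-npu^2/2}\,Ee^{ph^2(y^\top y')^2/2}.\tag{11}$$
By (10), the choice $u=c_1/(M\sqrt p)$ gives the first term.

**Second step: rare predictors.** If $p$ is bounded or $n>M\sqrt p$, the second term of each boundary is at most a constant multiple of the first. So let $p$ be large and $n\le M\sqrt p$, and put $a=c_1(nM\sqrt p)^{-1/2}\le c_1/n$.

We adapt the masking construction of [5] to hidden labels. Each predictor, independently with probability $1/2$, has $\alpha_{0j}=\alpha_{1j}=1/n$. Otherwise it has $\alpha_{kj}=a$ under the null and $\alpha_{kj}=a\{1+(2k-1)e_j\}$ under the alternative. With probability at least $0.9$, the alternative has at least $p/5$ predictors with $(\alpha_{0j},\alpha_{1j})=(0,2a)$. Then $R\ge pa/5$ and $V\ge1-(1-2a)^{p/5}$, which are of the required orders.

It remains to bound the divergence. Let $B_a$ be the law of $n$ independent Bernoulli$(a)$ variables. Given $y$, the columns of the data are independent. Their law is $Q=(B_{1/n}+B_a)/2$ under the null and $Q+f_y/2$ under the alternative, where
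$$f_y=E_e\bigotimes_i\mathrm{Bernoulli}\{a(1+ey_i)\}-B_a.$$
Therefore
$$1+\chi^2=E\{1+k(y,y')\}^p,\qquad k(y,y')=\sum_x\frac{f_y(x)f_{y'}(x)}{4Q(x)}.$$

For a function $f$ on $\{0,1\}$, put $f^{(0)}=\sum_xf(x)$ and $f^{(1)}=\sum_xf(x)(x-a)$. Then
$$\frac{f(0)^2}{1-1/n}+\frac{f(1)^2}{1/n}=(f^{(0)})^2+\frac{\{f^{(1)}+(a-1/n)f^{(0)}\}^2}{(1-1/n)/n}\le\Big(1+\frac4n\Big)(f^{(0)})^2+4n(f^{(1)})^2.$$
Tensor powers preserve the order of positive semidefinite forms. So every $f$ on $\{0,1\}^n$ satisfies
$$\sum_x\frac{f(x)^2}{4Q(x)}\le\sum_x\frac{f(x)^2}{B_{1/n}(x)}\le e^4\sum_{I\subset\{1,\dots,n\}}(4n)^{|I|}\Big\{\sum_xf(x)\prod_{i\in I}(x_i-a)\Big\}^2.$$
For $f=f_y$, the expression in braces is $a^{|I|}\prod_Iy_i$ if $I$ is nonempty and of even size, and is zero otherwise. Put $b=4na^2$. Applying the inequality to linear combinations of the $f_y$ shows that $k$ is dominated, as a positive semidefinite kernel, by
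$$k'(y,y')=e^4\Big\{\tfrac12\prod_i(1+by_iy_i')+\tfrac12\prod_i(1-by_iy_i')-1\Big\}.$$
By the Schur product theorem, $(1+k')^p-(1+k)^p$ is also a positive semidefinite kernel. Its expectation is nonnegative, because $y$ and $y'$ are independent and identically distributed given the observed labels.

Since $nb\le4c_1^2$, we have $|k'|\le1$ and
$$k'\le e^4\{\cosh(by^\top y')-1\}\le e^4b^2(y^\top y')^2.$$
Thus $1+\chi^2\le E\exp\{e^4pb^2(y^\top y')^2\}$. As $pb^2M^2=16c_1^4$, (10) makes $\chi^2$ small.

**Third step: one predictor.** Choose $J$ uniformly and let $\alpha_{kJ}=\{1+(2k-1)\sqrt u\}/2$. Let all other predictors be fair coins. Then $R=V^2=u$, and $X$ is marginally uniform. For $u=c_1\min\{1,\log(2p)/m\}$, the divergence from $P_0$ is
$$\{(1+u)^m-1\}/p\le\{(2p)^{c_1}-1\}/p\le2c_1.$$
This gives the third term. ∎

## APPENDIX C. PROOF OF THEOREM 2.2

We combine the signed cycles of [3] with self-avoiding paths, a device from community detection [12]. Here the paths join two labeled observations through unlabeled ones.

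**First step: the statistics.** Fix an integer $q\ge2$. Use the last $\lceil\sqrt n\rceil$ observations only to compute frequencies $\hat\alpha_j$ and
$$\hat v_j=\max\{\hat\alpha_j(1-\hat\alpha_j),\ \kappa(1-\kappa)\}.$$
Split the other labeled and unlabeled observations, separately, into blocks of size $q$, discarding remainders. Replace each block by $q-1$ orthonormal contrasts.

In this appendix, $Z_{ij}$ is the $i$th contrast of predictor $j$ divided by $\sqrt{\hat v_j}$, and $s_i$ is the same contrast of the labels. Let $\mathcal L$ and $\mathcal U$ index the labeled and unlabeled contrasts, with sizes $m'$ and $n'$. Put $e=s_{\mathcal L}/\|s_{\mathcal L}\|$ and
$$A_k=\frac{\sum e_{i_0}e_{i_k}\prod_{t=1}^kZ_{i_{t-1}j_t}Z_{i_tj_t}}{\{2(n')^{k-1}p^k\}^{1/2}},\qquad B_k=\frac{\sum\prod_{t=1}^kZ_{i_{t-1}j_t}Z_{i_tj_t}}{\{2k(n'p)^k\}^{1/2}}.$$
In $A_k$, the rows $i_0,i_k$ lie in $\mathcal L$ and the others in $\mathcal U$. In $B_k$, all rows lie in $\mathcal U$ and $i_0=i_k$. Apart from that identity, the rows come from distinct blocks and the columns are distinct. Each summand is thus a path or a cycle with $2k$ edges, each edge joining a row to a column.

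With $\nu=1-1/q$, define
$$a_k=\nu\mu(\nu\lambda)^{(k-1)/2},\quad b_k=\frac{(\nu\lambda)^{k/2}}{\sqrt{2k}},\quad A=\sum_{k=1}^qa_kA_k,\quad B=\sum_{k=2}^qb_kB_k,$$
where $0^0=1$. Statistics with coefficient zero are omitted throughout. If $\mu>0$, then $m'\sim\nu m\to\infty$. If $\lambda>0$, then $m=O(\sqrt n)$ and $n'\sim\nu n$.

Put $\sigma_{1q}^2=\sum a_k^2$ and $\sigma_{0q}^2=\sum b_k^2$. If $\lambda<1$, these tend to $\sigma_1^2$ and $\sigma_0^2$ as $q\to\infty$. If $\lambda\ge1$, the second diverges, and so does the first when $\mu>0$.

**Second step: their distribution.** A star means that the labels in the labeled blocks are randomly permuted, or replaced by independent copies; the argument covers both. Two stars denote an independent repetition.

Take any sequence of NB models that satisfy (5) and either have $R=0$ or lie in $\Theta_n$. Put $\Lambda=R/r_n$. We claim that, up to errors $o_p(1+\Lambda^k)$,
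$$A_k=a_k\Lambda^k+\xi_k,\quad B_k=b_k\Lambda^k+\xi_k',\quad A_k^*=\xi_k^*,\quad A_k^{**}=\xi_k^{**}.\tag{12}$$
Here all the $\xi$'s are $O_p(1)$. If $\Lambda$ is bounded, they converge jointly to independent standard normal variables.

Put $\theta_j=\delta_j/\sqrt{\hat v_j}$. Since $E|v_j/\hat v_j-1|=O(n^{-1/4})$, we have, in probability,
$$p^{-1}\sum_j|v_j/\hat v_j-1|\to0,\qquad\tau\|\theta\|^2=R\{1+o(1)\}.$$
By Chebyshev's inequality, $\|s_{\mathcal L}\|^2\sim\tau m'$ and $\|s_{\mathcal U}\|^2\sim\tau n'$. Likewise, $e,e^*,e^{**}$ are asymptotically orthogonal, with entries $O(m^{-1/2})$.

Condition on the $\hat v_j$ and on all labels, including starred ones, with these properties. Then $Z_{ij}=s_i\theta_j+\varepsilon_{ij}$. The noise terms are bounded, centered, and independent across *cells*, that is, across pairs of a block and a column. Within a cell, their covariance matrix is
$$I+O(|v_j/\hat v_j-1|+|\delta_j|).\tag{13}$$
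Expand each statistic by choosing signal or noise on every edge.

*All edges carry signal.* Blocks have bounded size and $\max_j\theta_j^2\le C\eta_n\|\theta\|^2$, so the distinctness restrictions are negligible. The sums then factorize. They equal $\{a_k+o(1)\}\Lambda^k$ for $A_k$ and $\{b_k+o(1)\}\Lambda^k$ for $B_k$. For starred statistics the result is $o(1)\Lambda^k$, because $(e^{*\top}s_{\mathcal L})^2=o(m)$.

*Both kinds of edge occur.* First sum over the vertices that meet no noise edge. Two of the resulting noise monomials are uncorrelated unless they use the same cells, and only $O(1)$ monomials use a given set of cells. So the second moment is at most a constant times the sum of the squared coefficients.

That sum is bounded by a product over vertices. Use $\|\theta\|^2\le C\Lambda\sqrt p/M$ and include the normalization. Up to constants, a vertex that meets $d$ signal edges contributes at most the following factor.

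| Vertex | $d=0$ | $d=1$ | $d=2$ |
|---|---|---|---|
| Column | $1$ | $\lVert\theta\rVert^2/p\le C(\Lambda/M)p^{-1/2}$ | $\lVert\theta\rVert^4/p\le C(\Lambda/M)^2$ |
| Unlabeled row | $1$ | $1=M\cdot M^{-1}$ | $n\le M^2$ |
| Labeled row | $1$ | $m\le M$ | not possible |

Every signal edge joins a row and a column, so the factors $M^d$ and $M^{-d}$ cancel. By connectedness, some column or unlabeled row has $d=1$, which leaves a factor $p^{-1/2}$ or $M^{-1}$. The second moment is therefore $o(1+\Lambda^{2k})$.

*All edges carry noise.* These terms are the $\xi$'s, and the same calculation bounds their second moments. Consider the expectation of a product of a fixed number of them. A summand vanishes unless each of its cells, and hence each of its blocks and columns, occurs in at least two factors.

Each occurrence of a vertex has weight of order $m^{-1/2}$, $n^{-1/2}$ or $p^{-1/2}$, according to its type. Patterns in which a block or column occurs in three or more factors therefore contribute $o(1)$. In the other patterns, two factors that share a cell must also share the adjacent cells. By connectedness they share all their cells. The factors thus form disjoint pairs, which gives the Gaussian moment formula up to $o(1)$.

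If $\Lambda$ is bounded, then $p^{-1}\sum_j|\delta_j|\le C\sqrt{R/p}\to0$. We may then replace (13) by $I$ when computing covariances. A path has 2 symmetries and a cycle has $2k$, so the variances tend to one. Graphs of different shapes are uncorrelated, and $\mathrm{cov}(\xi_k,\xi_k^*)=(e^\top e^*)^2+o(1)\to0$. The other starred pairs behave in the same way. The method of moments now proves (12).

**Third step: attainment.** If the relevant variance is zero, the trivial test has the asserted power $\gamma$. Otherwise, take any sequence in $\Theta_n$ and pass to a subsequence along which $\Lambda$ converges in $[1,\infty]$.

For $H_0^{\rm NB}$, put $\sigma_q^2=\sigma_{0q}^2+\sigma_{1q}^2$, fix $z'>z$, and reject when $A+B>z'\sigma_q$. Since (12) holds along every null sequence, the level is at most $\gamma$ for large $n$. If $\Lambda$ is bounded, $A+B$ is asymptotically normal with variance $\sigma_q^2$ and mean at least $\sigma_q^2$. If $\Lambda\to\infty$, then $A+B\to\infty$ in probability. So $\liminf\beta_n^{\rm NB}\ge\Phi(\sigma_q-z')$.

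For $H_0$, use the label permutation test based on $A$, which has level $\gamma$ for every $n$. We apply Hoeffding's criterion [10, Theorem 15.2.3]: if $(A^*,A^{**})$ converges to two independent variables with a common continuous law, then the permutation distribution converges to that law in probability.

If $\Lambda$ is bounded, the critical value therefore tends to $z\sigma_{1q}$, while the limiting mean of $A$ is at least $\sigma_{1q}^2$. If $\Lambda\to\infty$, let $k$ be the largest index with $a_k>0$. Then $A/\Lambda^k\to a_k^2$ and $A^*/\Lambda^k\to0$, so the permutation p-value tends to zero. Hence $\liminf\beta_n\ge\Phi(\sigma_{1q}-z)$.

Letting $z'\downarrow z$ and $q\to\infty$ gives all the asserted lower bounds on power, including those for $\lambda\ge1$.

**Fourth step: optimality.** Let $\lambda<1$. We use the second moment argument of Janson [8], as in [3]. The first prior of Appendix B, with $u=r_n/p$, is supported on $\Theta_n$ and has $\Lambda=1$. Let $L$ be its likelihood ratio with respect to $P_0$. Let $L'$ be the likelihood ratio after the labels are replaced by independent fair coins. Then $L'$ corresponds to a mixture of laws in $H_0$. By (10) and (11), used with $m=0$ for $L'$,
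$$\limsup E_0L^2\le e^{\sigma_0^2+\sigma_1^2},\qquad\limsup E_0L'^2\le e^{\sigma_0^2}.$$

By (12), under $P_0$ the pair $(A,B)$ converges to independent centered normal variables with variances $\sigma_{1q}^2$ and $\sigma_{0q}^2$. Under $L$ and $L'$, its limits have the following densities with respect to that law:
$$g(a,b)=e^{a+b-\sigma_q^2/2},\qquad g'(a,b)=e^{b-\sigma_{0q}^2/2}.$$
The function $g_T=\min(g,T)$ is bounded and continuous. Expanding the square gives
$$\limsup E_0\{L-g_T(A,B)\}^2\le e^{\sigma_0^2+\sigma_1^2}-e^{\sigma_q^2}+E(g-g_T)^2.$$
The right side tends to zero as $T\to\infty$ and then $q\to\infty$. The same conclusion holds for $L'$ and $g'$.

A test $\phi$ with level $\gamma$ under $H_0$ has $E_0\phi L'\le\gamma$. So for every $t>0$,
$$E_0\phi L\le t\gamma+E_0(L-tL')_+.$$
Let $n$, $T$ and $q$ tend to infinity in that order. With $\xi$ standard normal, we obtain
$$\limsup\beta_n\le t\gamma+E\big(e^{\sigma_1\xi-\sigma_1^2/2}-t\big)_+.$$
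At $t=e^{\sigma_1z-\sigma_1^2/2}$, the right side equals $\Phi(\sigma_1-z)$.

For $\beta_n^{\rm NB}$, use $E_0\phi\le\gamma$ and replace $L'$ by 1. This replaces $\sigma_1^2$ by $\sigma_0^2+\sigma_1^2$ in the last bound. ∎
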